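\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amssymb,amsmath,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}

\title{\textbf{Certified Non-Convex Optimization to High Accuracy\\ in Any Dimension Through Product Kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study global minimization in reproducing kernel Hilbert spaces with product kernels, which include spaces of periodic functions and of signed Gaussian mixtures. We show that the dimension in the classical rates can be replaced by a multiple of $\kappa^2$, where $\kappa$ is the ratio of the function's norm to the depth of its minimum. For analytic kernels and bounded $\kappa$, the minimum can be found and certified in time polynomial in both the dimension and the number of digits requested. The order $\kappa^2$ is optimal under the exponential time hypothesis. The method also learns the closest product state to a quantum state in fully polynomial time whenever the optimal fidelity is at least a positive constant.
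\end{abstract}

\section{Introduction}

The worst-case cost of global optimization is governed by the dimension. If $f$ is an $m$-times differentiable function of $d$ variables, approximating
\begin{equation}\label{eq:problem}
c_* = \inf_{x\in\X} f(x)
\end{equation}
within $\eps$ can take order $\eps^{-d/m}$ operations \citep{novak}. Building on kernel sums of squares \citep{rudi}, \citet{wbr} combined a rate that improves with $m$ with a \emph{certificate}: a computed lower bound on $c_*$. Their motivation was that a particular $f$ may be far easier than the worst case, and that one should be able to recognize this. It remains to understand which functions are easier, and by how much.

Their method rests on two norms that dominate the supremum norm. The $F$ norm is the $L^1$ norm of the Fourier transform. The $S$ norm, which we write $\|f\|$, is the norm of a reproducing kernel Hilbert space whose kernel satisfies $k(x,x)=1$. It has a closed form for signed kernel expansions:
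\begin{equation}\label{eq:input}
f=\sum_{l=1}^M \beta_l\,k(\cdot,x^{(l)}),\qquad \|f\|^2=\sum_{l,l'}\beta_l\beta_{l'}\,k(x^{(l)},x^{(l')}).
\end{equation}
The simplest certificate is thus $c_*\ge-\|f\|$. When $c_*<0$, it is loose by the factor
\[
\kappa=\|f\|/|c_*| .
\]
We show that this one number controls the cost of certifying $c_*$ to any accuracy. It need not grow with $d$. For example, if $-f$ is an average of kernel translates, then $\|f\|^2\le|c_*|$ and $\kappa^2\le1/|c_*|$.

Existing guarantees that avoid an exponential cost in $d$ generally pay an exponential cost in a power of $1/\eps$. This is so for tensor maximization \citep{vega}, for modes of kernel density estimates \citep{lee}, and for the closest product state \citep{bakshi,bao}. An exception is the algorithm of \citet{bakshi} for quantum states whose fidelity with some product state exceeds $5/6$, which is polynomial in both parameters. They ask how far this threshold can be lowered.

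\paragraph{Our Contribution.}
For product kernels, we give a deterministic algorithm that finds a minimizer and certifies it up to error $\eps\|f\|$ (Theorem~\ref{thm:main}). On an input of size $L$, its cost is $\poly(L)\,2^{\poly(\kappa)}$ times
\[
\eps^{-\chi\kappa^2/m}\log(1/\eps)\ \text{ for smoothness } m,
\qquad
\big(\log(1/\eps)\big)^{O(\kappa^2)}\ \text{ for analytic kernels}.
\]
Here $\chi$ is an explicit constant of the univariate kernel. The dimension enters only through $L$, and the algorithm itself checks whether the value it uses for $\kappa$ is large enough.

We also show that both exponents must grow like $\kappa^2$, assuming the exponential time hypothesis (Theorem~\ref{thm:eth}). The choice of kernel matters: among scale mixtures of Gaussians, only the Gaussian itself admits such a result, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:radial}). Finally, we answer the question of \citet{bakshi}: for polynomial dependence on the number of qubits and on $1/\eps$, the threshold $5/6$ can be replaced by any positive constant (Corollary~\ref{cor:quantum}).

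\section{Deriving an Effective Dimension from the Norm}\label{sec:dimension}

We rescale so that $\|f\|\le1$, and in the proofs we maximize $g=-f$. From now on, $\kappa\ge1$ is a parameter of the algorithm. Constants $c,C$ and all polynomials may depend on the univariate kernel and on $m$, but not on $d$.

\begin{definition}[Product kernels]\label{def:kernels}
Let $\X=\X_0^d$ and $k(x,y)=\prod_j k_0(x_j,y_j)$, where $k_0\ge0$ has one of the following forms.
\begin{enumerate}
\item[(P)] $\X_0=\R/\Z$ and $k_0(s,t)=\sum_{l\in\Z}\rho_le^{2\pi il(s-t)}$. Here $\rho$ is a symmetric, strictly positive probability distribution with $\sum_l l^{2m}\rho_l<\infty$ for an integer $m\ge3$.
\item[(G)] $\X_0=\R$ and $k_0(s,t)=e^{-(s-t)^2/2}$.
\item[(Q)] $\X_0$ is the unit sphere of $\R^3$ and $k_0(s,t)=(1+\langle s,t\rangle)/2$.
\end{enumerate}
We call $k$ analytic in cases (G) and (Q), where we set $m=3$, and in case (P) when $\rho$ decays exponentially.
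\end{definition}

Case (P) contains the kernel $\rho_l\propto r^{|l|}$ from the experiments of \citet{wbr}, the Bessel kernel of \citet{beugnot}, and the periodic Sobolev kernel $\rho_l\propto(1+l^2)^{-m-1}$. Case (Q) serves for Corollary~\ref{cor:quantum}.

The size of the input \eqref{eq:input} is $L=M+d+\log(2+\|\beta\|_1)$. We count real arithmetic operations and evaluations of $k_0$ and its derivatives, and we charge polynomial time for an eigendecomposition.

\paragraph{Features and charts.}
Write $k_0(s,t)=\langle\phi(s),\phi(t)\rangle$, with unit vectors $\phi(t)$ in the real Hilbert space $\Hs$ of $k_0$. Let $q=\dim\X_0$. For $z\in\R^q$, let $t\oplus z$ denote translation in cases (P) and (G), and the exponential map in case (Q). After rescaling $z$, the following hold uniformly in $t$.
\begin{enumerate}
\item[(a)] The map $z\mapsto\phi(t\oplus z)$ has bounded continuous derivatives up to order $m$, and its derivative at $0$ is an isometry.
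\item[(b)] If $\|\phi(s)-\phi(t)\|\le c$, then $s=t\oplus z$ with $|z|\le2\|\phi(s)-\phi(t)\|$.
\item[(c)] For analytic kernels, the map in (a) has a bounded holomorphic extension to a fixed complex ball around $0$.
\end{enumerate}
Properties (a) and (c) follow from the formulas for $k_0$. Property (b) follows from (a), because $k_0(s,t)$ stays away from $1$ when $s$ stays away from $t$.

We apply $\oplus$ coordinatewise on $\X$, and we put
\[
\Phi(x)=\bigotimes_j\phi(x_j),\qquad \dist(x,y)^2=\sum_j\|\phi(x_j)-\phi(y_j)\|^2 .
\]
Since $0\le k_0\le1$, we have $\|\Phi(x)-\Phi(y)\|\le\dist(x,y)$. A tensor $v\in\Hs^{\otimes I}$ is identified with the function $v(x)=\langle v,\Phi(x)\rangle$ of the coordinates in $I$, so that $\|v\|_\infty\le\|v\|$.

We write $v|_{j=t}$ for the function obtained by fixing coordinate $j$ to $t$. Let $Q_{j,t}$ project the $j$-th factor onto $\phi(t)^\perp$. Then
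\begin{equation}\label{eq:Q}
\|v\|^2=\|v|_{j=t}\|^2+\|Q_{j,t}v\|^2,\qquad
\|Q_{j,s}-Q_{j,t}\|=\sqrt{1-k_0(s,t)^2}\le\|\phi(s)-\phi(t)\| .
\end{equation}
Each point $x$ gives an orthogonal decomposition
\begin{equation}\label{eq:decomp}
g=\sum_{A\subseteq[d]}g_A,\qquad g_A=\prod_{j\in A}Q_{j,x_j}\prod_{j\notin A}(1-Q_{j,x_j})\,g .
\end{equation}

\paragraph{Two estimates that do not involve $d$.}
The first says that functions of unit norm are uniformly smooth.

\begin{lemma}\label{lem:smooth}
Let $\|g\|\le1$ and $y\in\X$. The derivatives of $z\mapsto g(y\oplus z)$ up to order $m$ are bounded by $C$ as multilinear forms on Euclidean space. For analytic kernels, this function is holomorphic and bounded by $2$ on the complex Euclidean ball $|z|\le c$.
\end{lemma}
\begin{proof}
Fix $z$ and a unit direction $u=(u_j)$. Let $P_j(s)$ be the Taylor polynomial of degree $m$ of $s\mapsto\phi(y_j\oplus(z_j+su_j))$ at $0$. Its constant and linear coefficients are orthogonal, because $\phi$ has unit norm. Hence $\|P_j(s)\|\le1+C|u_j|^2$ for complex $|s|\le1$, and $\|\bigotimes_jP_j(s)\|\le e^C$. Cauchy's estimate bounds the derivatives of this product at $0$. Up to order $m$, they agree with those of $\Phi(y\oplus(z+su))$, and polarization gives the first claim. In the analytic case, the same orthogonality gives $\|\phi(y_j\oplus z_j)\|\le1+C|z_j|^2$ for small complex $z_j$. Thus $\|\Phi(y\oplus z)\|\le e^{C|z|^2}$.
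\end{proof}

The second estimate is the source of the exponent $\kappa^2$. For $1\le a,b\le q$, define
\[
\psi_{ab}(t)=\partial_a\partial_b\,\phi(t\oplus z)\big|_{z=0}+\delta_{ab}\,\phi(t),\qquad
\chi=\max\Big\{2,\ \sup_t\sum_{a,b}\|\psi_{ab}(t)\|^2\Big\}.
\]
In case (P), the sum is the kurtosis of $\rho$ minus one. In case (G), $\chi=2$.

\begin{lemma}\label{lem:hessian}
The Hessian $H$ of $z\mapsto g(x\oplus z)$ at $0$ satisfies
\[
\|H+g(x)\,\mathrm{Id}\|_{\mathrm{Frob}}^2\le\chi\,\big(\|g\|^2-g(x)^2\big).
\]
\end{lemma}
\begin{proof}
Differentiating $\|\phi\|^2=1$ and using (a) shows that $\partial_a\phi$ and $\psi_{ab}$ are orthogonal to $\phi$. So the $j$-th diagonal block of $H+g(x)\mathrm{Id}$ depends only on $g_{\{j\}}$, and its squared norm is at most $\chi\|g_{\{j\}}\|^2$. For $i\ne j$, the entries of block $(i,j)$ are coefficients of $g_{\{i,j\}}$ along orthonormal vectors. Blocks $(i,j)$ and $(j,i)$ therefore contribute at most $2\|g_{\{i,j\}}\|^2$. Now sum, using $\|g_\emptyset\|=|g(x)|$.
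\end{proof}

Wherever $g\ge1/\kappa$, the function is thus strongly concave in all but $\chi\kappa^2$ directions. To use this, we must first get close to a global maximizer. A grid over $\X$ would be exponentially large, so we construct a much shorter list.

\section{Locating the Optimum}\label{sec:locating}

Call $x$ an \emph{$\eta$-target} if $g(x)\ge\max\{\sup g-\eta,\ 1/(2\kappa)\}$. We will split the coordinates into a few blocks, so that fixing a target outside one block leaves a nearly separable function. We then guess this function and read off the coordinates of the target from it.

Searches in a single coordinate use a grid $\G\subset\X_0$. We choose it so that every coordinate of every target is within $h$ of $\G$, in the metric $\|\phi(s)-\phi(t)\|$. A grid of size $\poly(L,\kappa,1/h)$ suffices. This is clear for compact $\X_0$. In case (G), every target is within Euclidean distance $(2\log(2\kappa\|\beta\|_1))^{1/2}$ of a center $x^{(l)}$.

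We call $v$ \emph{explicit} if its norm, values and gradients can be computed in polynomial time, also after some coordinates are fixed. Kernel expansions with $M$ terms are explicit.

\subsection{Decoding a Nearly Separable Function}

\begin{lemma}\label{lem:decode}
There is a constant $\theta_0\in(0,1/8]$ such that the following holds when $h\le\theta_0/(4\sqrt d)$. Given $\eta>0$ and an explicit $v$ with $\|v\|\le1$, one can compute a point $y'$ in time $\poly(L,|\G|,1/\eta)$. It satisfies $\dist(x,y')\le C\sqrt{\eta/\lambda}$ whenever $\lambda>0$, the coordinates of $x$ are within $h$ of $\G$, and
\[
\|v-\lambda\Phi(x)\|\le\theta_0\lambda,\qquad v(x)\ge\sup v-5\eta .
\]
\end{lemma}
\begin{proof}
Choose $y_1,y_2,\ldots\in\G$ in turn, each maximizing $\|v(y_1,\dots,y_j,\cdot)\|$. Put $e=v/\lambda-\Phi(x)$. Let $v_j$ and $e_j$ be $v/\lambda$ and $e$ with their first $j$ coordinates fixed to those of $y$. Then
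\[
v_j=\alpha_j\Phi(x_{>j})+e_j,\qquad \alpha_j=\prod_{i\le j}k_0(x_i,y_i).
\]
Set $s_j=\sqrt{1-k_0(x_j,y_j)^2}$ and $a_j=\|Q_{j,y_j}e_{j-1}\|$. By \eqref{eq:Q}, $a_j^2=\|e_{j-1}\|^2-\|e_j\|^2$, so $\sum_ja_j^2\le\theta_0^2$. The point $y_j$ minimizes $\|Q_{j,t}v_{j-1}\|$ over $\G$, and $\|v_{j-1}\|\le2$. Hence
\[
\alpha_{j-1}s_j-a_j\le\|Q_{j,y_j}v_{j-1}\|\le\|Q_{j,x_j}v_{j-1}\|+2h
=\|Q_{j,x_j}e_{j-1}\|+2h\le a_j+\theta_0s_j+2h .
\]
As long as $\alpha_{j-1}\ge3/4$, this gives $s_j\le4a_j+4h$. It follows that $\sum_{i\le j}s_i^2\le25\theta_0^2$ and $\alpha_j^2\ge1-25\theta_0^2\ge9/16$. By induction these bounds hold for all $j$. Since $k_0\ge0$, we obtain $\dist(x,y)\le(2\sum_js_j^2)^{1/2}\le8\theta_0$.

By (b), $x=y\oplus z_*$ with $|z_*|\le16\theta_0$. Moreover $\|v/\lambda-\Phi(y)\|\le9\theta_0$, and $z\mapsto k(y,y\oplus z)$ has Hessian $-\mathrm{Id}$ at $0$. For small $\theta_0$, Lemma~\ref{lem:smooth} therefore shows that $v(y\oplus z)$ is $\lambda/2$-strongly concave on the ball $|z|\le16\theta_0$. Projected gradient ascent finds an $\eta$-maximizer $z'$ on this ball in $O(1/\eta)$ steps. Both $z'$ and $z_*$ are within $C\sqrt{\eta/\lambda}$ of the exact maximizer on the ball. Return $y'=y\oplus z'$.
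\end{proof}

\subsection{Splitting the Coordinates}

For a point $x$ and a set $I\subseteq[d]$, let $v_I\in\Hs^{\otimes I}$ be $g$ with the coordinates outside $I$ fixed to those of $x$.

\begin{lemma}\label{lem:hash}
Let $\theta\in(0,1)$ and $b=\lceil8\theta^{-4}\rceil$. One can list $\poly(d,b)$ partitions of $[d]$ into at most $b$ blocks with the following property. For all $\|g\|\le1$ and $x\in\X$, there is a listed partition in which each block $I$ contains an index $j$ with
\[
\|v_I-v_{\{j\}}\otimes\Phi(x_{I\setminus j})\|\le\theta .
\]
\end{lemma}
\begin{proof}
Use a universal family of hash functions $[d]\to[b]$ of polynomial size, so that any two indices collide with probability at most $1/b$ \citep{carter}. Put $p_A=\|g_A\|^2$ in \eqref{eq:decomp}, and write $p_i=p_{\{i\}}$. Since $\sum_Ap_A\le1$, averaging gives a partition with
\[
\sum_I\Big(\sum_{A\subseteq I,\,|A|\ge2}p_A+\sum_{i,i'\in I,\,i\ne i'}p_ip_{i'}\Big)\le\frac2b .
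\]
In a block $I$, choose $j$ with $p_j$ largest and put $s=\sum_{i\in I\setminus j}p_i$. For each $i\in I$ we have $\sum_{i'\in I\setminus i}p_{i'}\ge s$, so $s^2\le2/b$. The squared norm in the statement is the sum of $p_A$ over all $A\subseteq I$ other than $\emptyset$ and $\{j\}$. It is at most $2/b+\sqrt{2/b}\le\theta^2$.
\end{proof}

Guessing the exceptional index in every block would cost $d^b$. The next lemma finds a suitable index instead. From here on, we take
\[
\theta=\frac{\theta_0}{14\kappa},\qquad \eta\le\theta^2,\qquad h=\min\Big\{\eta,\frac{\theta_0}{4\sqrt d}\Big\}.
\]

\begin{lemma}\label{lem:block}
Given an explicit $v\in\Hs^{\otimes I}$ with $\|v\|\le1$, one can list $\poly(1/\eta)$ points in time $\poly(L,1/\eta)$ with the following property. If $x$ is an $\eta$-target and, for some $j\in I$,
\begin{equation}\label{eq:good}
\|v-v_{\{j\}}\otimes\Phi(x_{I\setminus j})\|\le\theta,\qquad \|v-v_I\|_\infty\le\eta ,
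\end{equation}
then some listed point is within distance $C\sqrt{\kappa\eta}$ of $x_I$.
\end{lemma}
\begin{proof}
Write $\lambda=g(x)$ and $w=v_{\{j\}}$, so that $w(x_j)=\lambda$ and $\sup w\le\lambda+\eta$. Choose $i\in I$ maximizing $\Delta_i=\min_{t\in\G}\|Q_{i,t}v\|$. We claim that
\begin{equation}\label{eq:claim}
\big\|v|_{i=x_i}-\lambda\Phi(x_{I\setminus i})\big\|\le5\theta .
\end{equation}
If $i=j$, this follows from \eqref{eq:good}. Otherwise $\Delta_j\le\Delta_i\le\theta+h\le2\theta$, so $\|w-w(t)\phi(t)\|\le3\theta$ for some $t$. Evaluating at $x_j$ gives $w(t)k_0(t,x_j)\ge\lambda-3\theta>0$. As $k_0\ge0$, we get $0<w(t)\le\lambda+\eta$. Therefore
\[
\|w-\lambda\phi(x_j)\|^2=\|w\|^2-\lambda^2\le(\lambda+\eta)^2+9\theta^2-\lambda^2\le16\theta^2 .
\]
Thus $\|v-\lambda\Phi(x_I)\|\le5\theta$, which implies \eqref{eq:claim}.

Let $\mathcal T$ be a maximal $\eta$-separated subset of $\{t\in\G:\|v|_{i=t}\|\ge1/(4\kappa)\}$. It has $\poly(1/\eta)$ elements. This is clear for compact $\X_0$. In case (G), it holds because $t\mapsto\|v|_{i=t}\|$ is $1$-Lipschitz and $\int\|v|_{i=t}\|^2dt\le\sqrt{2\pi}$ by Plancherel's identity.

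By \eqref{eq:claim}, the grid point nearest to $x_i$ passes the threshold, so some $t\in\mathcal T$ is within $2\eta$ of $x_i$. For this $t$, the function $v'=v|_{i=t}$ satisfies
\[
\|v'-\lambda\Phi(x_{I\setminus i})\|\le7\theta\le\theta_0\lambda,\qquad
v'(x_{I\setminus i})\ge\lambda-3\eta,\qquad \sup v'\le\lambda+2\eta .
\]
So it suffices to run Lemma~\ref{lem:decode} on $v|_{i=t}$ for every $t\in\mathcal T$, and to insert $t$ as coordinate $i$.
\end{proof}

\begin{theorem}\label{thm:cover}
Let $f=-g$ have the form \eqref{eq:input} with $\|f\|\le1$, and let $\delta\in(0,1)$. In time $\poly(L)\,2^{\poly(\kappa/\delta)}$, one can compute a list of points such that, if $\sup g\ge1/\kappa$, every maximizer of $g$ is within distance $\delta$ of the list.
\end{theorem}
\begin{proof}
Take the partitions of Lemma~\ref{lem:hash} with parameter $\theta/2$, so that $b=O(\kappa^4)$. Set $\eta=\min\{\theta^2,c\delta^2/(b\kappa)\}$.

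For a block $I$, view $g$ as an operator from $\Hs^{\otimes I^c}$ to $\Hs^{\otimes I}$. It maps the unit vector $\Phi(x_{I^c})$ to $v_I$. Its Hilbert--Schmidt norm is at most $1$, so at most $4/\eta^2$ singular values exceed $\eta/2$. The corresponding left singular vectors are combinations of the $\Phi(x_I^{(l)})$, and are computed from $M\times M$ Gram matrices. Take an $\eta/2$-net of the unit ball of their span. It consists of $2^{\poly(1/\eta)}$ explicit vectors and, for every $x$, one of them is within $\eta$ of $v_I$.

Run Lemma~\ref{lem:block} on each vector of each net. For each partition, concatenate the resulting points over the blocks in all possible ways. Let $x$ be a maximizer. In the partition that Lemma~\ref{lem:hash} provides for $x$, every block has a net vector satisfying \eqref{eq:good}. Hence one concatenation is within $C\sqrt{b\kappa\eta}\le\delta$ of $x$.
\end{proof}

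\section{Solving the Local Problem}\label{sec:local}

Near a maximizer, Lemma~\ref{lem:hessian} lets us remove all but $\chi\kappa^2$ variables by concave maximization. This step loses neither accuracy nor smoothness, so the number of remaining variables does not depend on $\eps$. For $\eps\in(0,1/3)$, put
\[
T(\kappa,\eps)=2^{\poly(\kappa)}\times
\begin{cases}
\eps^{-\chi\kappa^2/m}\log(1/\eps)&\text{in general,}\\
(\log(1/\eps))^{C\kappa^2}&\text{for analytic kernels.}
\end{cases}
\]

\begin{theorem}\label{thm:local}
There are $\delta=1/\poly(\kappa)$ and an algorithm that, given $y\in\X$, returns a point $\hat x$ after $\poly(d)\,T(\kappa,\eps)$ operations and evaluations of $g$. If $\|g\|\le1$, $\sup g\ge1/\kappa$, and $y$ is within distance $\delta$ of a maximizer, then $g(\hat x)\ge\sup g-\eps$. For analytic kernels, evaluations with error $2^{-\poly(\kappa)}(\eps/d)^C$ suffice.
\end{theorem}
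\begin{proof}
We assume that $y$ is as stated; otherwise the algorithm is stopped at its time limit. Put $G(z)=g(y\oplus z)$. By (b), $G$ has a global maximizer $z_*$ with $|z_*|\le2\delta$. For a small constant $c$, set
\[
N=\min\{qd,\lfloor\chi\kappa^2\rfloor\},\quad \mu=\frac1{8\kappa^3},\quad r=c\mu,\quad s=c\mu r,\quad a=\frac{s}{10\sqrt N},\quad \delta=\frac a2 .
\]

\emph{Step 1. The concave directions.}
We have $g(y)\ge1/\kappa-\delta$. If $N<qd$, Lemma~\ref{lem:hessian} bounds the $(N+1)$-st largest eigenvalue of $\nabla^2G(0)$ by
\[
-g(y)+\sqrt{\frac{\chi(1-g(y)^2)}{N+1}}\le-g(y)+\frac1\kappa\Big(1-\frac{g(y)^2}2\Big)\le2\delta-4\mu\le-3\mu .
\]
Estimate $\nabla^2G(0)$ by finite differences, within $\mu/2$ in operator norm. Let $E$ be the span of the top $N$ eigenvectors of the estimate. Write $z=(u,w)\in E\times E^\perp$. Then $A=\nabla_w^2G(0)\preceq-2\mu\,\mathrm{Id}$. By Lemma~\ref{lem:smooth}, $\nabla_w^2G\preceq-\mu\,\mathrm{Id}$ whenever $|u|\le s$ and $|w|\le r$.

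\emph{Step 2. The reduced function.}
Since $\nabla G(z_*)=0$, we have $|\nabla_wG(u,0)|\le Cs\le\mu r/2$ for $|u|\le s$. The maximizer $w(u)$ of $G(u,\cdot)$ on $|w|\le r$ therefore has norm at most $r/2$, and it solves $\nabla_wG=0$. Put $\Gamma(u)=G(u,w(u))$. The cube $U=[-a,a]^N$ contains the $E$-component of $z_*$, so
\[
\max_U\Gamma=\sup g .
\]
Differentiating $\nabla_wG(u,w(u))=0$ repeatedly bounds the derivatives of $w$ up to order $m-1$ by $\poly(\kappa)$. Only the operator norms of Lemma~\ref{lem:smooth} and the factor $1/\mu$ enter. As $\nabla\Gamma(u)=\nabla_uG(u,w(u))$, the derivatives of $\Gamma$ up to order $m$ are also bounded by $\poly(\kappa)$.

For analytic kernels, consider complex $|u|\le s$ and the map $w\mapsto w-A^{-1}\nabla_wG(u,w)$ on the complex ball $|w|\le r$. By Lemma~\ref{lem:smooth} and Cauchy's estimates, its derivative has norm at most $Cr/\mu\le1/2$, and it moves $0$ by at most $Cs/\mu\le r/2$. It is thus a contraction of this ball, and its iterates converge uniformly in $u$. Hence $\Gamma$ extends holomorphically to $|u|<s$, with $|\Gamma|\le2$.

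\emph{Step 3. Evaluating $\Gamma$.}
A projected gradient step in $w$ is a contraction with ratio $1-\mu/C$. So we obtain $w(u)$ and $\Gamma(u)$ within $\xi$ after $\poly(\kappa)\log(1/\xi)$ steps, even if each gradient has error $c\mu\xi$. Finite differences provide such gradients from values of $g$ with error $c(\mu\xi)^2/d$.

\emph{Step 4. Maximizing $\Gamma$.}
Tensor Chebyshev interpolation of degree $t$ in each variable uses $(t+1)^N$ nodes. Its Lebesgue constant is at most $\Lambda=(t+1)^N$. We evaluate $\Gamma$ at the nodes within $\xi=\eps/(10\Lambda)$.

For analytic kernels, $U$ lies in the ball of radius $s/10$, so the Taylor polynomial of total degree $t$ approximates $\Gamma$ within $10^{-t}$ on $U$. With $t=\lceil C(N^2+\log(1/\eps))\rceil$, the interpolant is then within $\eps/5$ of $\Gamma$. In general, take $t=m-1$ and cut $U$ into cubes of side $2^{-\poly(\kappa)}\eps^{1/m}$. Taylor's theorem gives the same error on each of these $2^{\poly(\kappa)}\eps^{-N/m}$ cubes.

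Feasibility of $O(N)$ polynomial inequalities of degree $Nt$ in $N$ variables can be decided in $(Nt)^{O(N)}$ operations \citep{renegar}. Bisection on the value and then on the coordinates finds an $\eps/5$-maximizer of each interpolant with $\poly(\kappa)\log(1/\eps)$ such decisions. The best of these points, $\hat u$, has $\Gamma(\hat u)\ge\sup g-3\eps/5$. One more use of Step 3 gives $\hat x$.

The claim about evaluation errors follows from $(\log(1/\eps))^N\le N!/\eps$, which gives $\Lambda\le2^{\poly(\kappa)}/\eps$.
\end{proof}

\section{A Priori and A Posteriori Guarantees}\label{sec:guarantees}

The full algorithm has three steps.
\begin{enumerate}
\item Compute the list of Theorem~\ref{thm:cover}, with the radius $\delta$ of Theorem~\ref{thm:local}. This step does not depend on $\eps$.
\item Run the algorithm of Theorem~\ref{thm:local} from every listed point, and keep the best output $\hat x$.
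\item Return $\hat x$ and $\hat c=\min\{f(\hat x)-\eps,\ -1/\kappa\}$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $k$ be as in Definition~\ref{def:kernels}, and let $f$ have the form \eqref{eq:input} with $\|f\|\le1$. For every $\kappa\ge1$ and $\eps\in(0,1/3)$, the algorithm above takes $\poly(L)\,T(\kappa,\eps)$ operations.
\begin{itemize}
\item \emph{A posteriori:} the inequalities $\hat c\le c_*\le f(\hat x)$ always hold.
\item \emph{A priori:} if $c_*\le-1/\kappa$, then $f(\hat x)-\hat c=\eps$.
\end{itemize}
\end{theorem}
\begin{proof}
If $c_*>-1/\kappa$, then $\hat c<c_*$. Otherwise the infimum is attained, because $\X$ is compact or $f$ vanishes at infinity. Theorems~\ref{thm:cover} and~\ref{thm:local} then give $f(\hat x)-\eps\le c_*\le-1/\kappa$, which proves both claims. The cost follows from the same theorems.
\end{proof}

The ratio $\|f\|/|c_*|$ need not be known. Normalize $\|f\|=1$, try $\kappa^2=1,2,\ldots$, and stop when the certified gap is $\eps$. If $c_*<0$, this happens no later than $\kappa^2=\lceil c_*^{-2}\rceil$.

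For analytic kernels, $T(\kappa,\eps)\le2^{\poly(\kappa)}/\eps$. The cost is then bounded by a function of $\kappa$ times a \emph{fixed} polynomial in $L$ and $1/\eps$. This remains true when the function can be accessed only through quantum measurements.

\begin{corollary}\label{cor:quantum}
Let $\sigma$ be an unknown, possibly mixed, state of $n$ qubits. Let $\mathrm{OPT}$ be the maximum of $\langle\pi,\sigma\pi\rangle$ over pure product states $\pi$. Given $\eps$ and $0<\alpha\le\mathrm{OPT}$, a quantum algorithm finds, with probability at least $0.99$, a product state with fidelity at least $\mathrm{OPT}-\eps$. It uses
\[
2^{\poly(1/\alpha)}\,\poly(n,1/\eps)
\]
time and copies of $\sigma$.
\end{corollary}

The proof is in Appendix~\ref{app:quantum}. Only the construction of the nets in Theorem~\ref{thm:cover} has to change.

\section{Lower Bounds}\label{sec:lower}

In this section, inputs are rational, $L$ is their bit length, and time is counted in bit operations. By \emph{solving} \eqref{eq:problem} we mean approximating $c_*$ within $\eps$ under the promise that $\|f\|\le1$ and $c_*\le-1/\kappa$. We first show that the order $\kappa^2$ cannot be reduced.

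\begin{theorem}\label{thm:eth}
Assume the exponential time hypothesis, and let $F$ be any computable function.
\begin{enumerate}
\item For kernel (G), and for kernel (P) with $\rho_l\propto r^{|l|}$ and $0<r<1$, no algorithm solves \eqref{eq:problem} in time $F(\kappa)\,(L\log(1/\eps))^{o(\kappa^2)}$.
\item For kernel (P) with $\rho_l\propto(1+l^2)^{-m-1}$, no algorithm solves \eqref{eq:problem} in time $F(\kappa)\,(L/\eps)^{o(\kappa^2)}$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:eth}, constructs a function whose optimal set has dimension of order $\kappa^2$. A small perturbation then encodes a clique problem on that set.

Next we consider the radial kernels on $\R^d$ given by
\[
k(x,y)=\varphi(|x-y|^2),\qquad \varphi(t)=\int e^{-st}\,d\nu(s),
\]
where $\nu$ is a probability measure on $(0,\infty)$ that does not depend on $d$. They include $e^{-|x-y|}$, the kernel of the Sobolev space of order $(d+1)/2$ suggested by \citet{wbr}. If $\nu$ is a point mass, Theorem~\ref{thm:main} applies after rescaling. Every other choice is hard.

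\begin{theorem}\label{thm:radial}
If $\nu$ is not a point mass, there is a constant $\kappa_0$ such that no algorithm solves \eqref{eq:problem} with $\kappa=\kappa_0$ in time $\poly(L,1/\eps)$, unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

The reason is that two different bandwidths can produce an entire sphere of optimal points at bounded norm. The details are in Appendix~\ref{app:radial}.

\section{Discussion}

\paragraph{The two norms.}
\citet{wbr} favor the $F$ norm, which is the smaller of the two. It cannot replace the $S$ norm in Theorem~\ref{thm:main}. Given $M$ equations $\prod_{j\in A}z_j=b_A$ in signs, each with $|A|=3$, let
\[
f(x)=-\frac1M\sum_Ab_A\prod_{j\in A}\cos(2\pi x_j).
\]
Then $\|f\|_F\le1$, and by multilinearity the minimum is attained with all cosines equal to $\pm1$. For every $\xi>0$, distinguishing $c_*\le-1+\xi$ from $c_*\ge-\xi$ is NP-hard \citep{hastad}. So a nearly tight $F$ norm does not make the minimizer easy to find, whereas a product $S$ norm that is tight up to any constant does.

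\paragraph{Comparison to previous work.}
The product-state learners of \citet{bakshi} and \citet{bao} run in time $n^{\poly(1/\eps)}$ and $2^{\tilde O(\eps^{-8})}\poly(n)$, respectively. Corollary~\ref{cor:quantum} moves the exponential dependence from the accuracy to the optimal value. For Gaussian mixtures with positive weights, \citet{lee} give one algorithm with exponent $O(d)$ and another with exponent $\tilde O(\eps^{-2})$. Our exponent involves neither $d$ nor $\eps$, and the weights may have either sign.

Several ingredients have precedents. Enumerating a net in a leading singular subspace goes back to \citet{frieze} and \citet{vega}; here it is needed only at an accuracy set by $\kappa$. Hashing coordinates into blocks is standard in junta testing \citep{fischer}. Lemma~\ref{lem:decode} is a counterpart of the high-fidelity algorithm of \citet{bakshi}. Removing the concave variables is a Lyapunov--Schmidt reduction, and \citet{vavasis} exploits few non-convex directions in quadratic programming. \citet{lee} also combine polynomial approximation with real algebraic decision procedures.

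\paragraph{Limitations.}
We have not optimized the factor $2^{\poly(\kappa)}$, and it is too large for practical use. The ratio $\kappa$ can be exponential in $d$ for functions spread over the whole torus, and then Theorem~\ref{thm:main} gives no gain. Our certificate is a deterministic lower bound, checked by repeating the computation. It is not a single sum-of-squares identity.

\appendix

\section{Proof of Corollary~\ref{cor:quantum}}\label{app:quantum}

For kernel (Q), $\Hs$ is the space of Hermitian $2\times2$ matrices with the Hilbert--Schmidt norm, and $\phi(t)$ is the pure state with Bloch vector $t$. Take $d=n$, $g=\sigma$ and $\kappa=1/\alpha$. Then $\|g\|\le1$, and $g(x)$ is the fidelity with the product state $x$.

Values of $g$ can be estimated by measurement. So Theorem~\ref{thm:local}, and the comparison of its outputs, can be implemented within the stated cost. We repeat all estimates enough times for a union bound. It remains to produce, for each block $I$, a list of $2^{\poly(\kappa)}$ explicit vectors of which one satisfies \eqref{eq:good}.

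Apply Lemma~\ref{lem:hash} with parameter $\theta'=(\theta/10)^4$. For the resulting $b$, choose $\eta$ as in Theorem~\ref{thm:cover}. Put $\zeta=\min\{\theta',\eta/9\}$ and $\tau=\zeta^2/n$.

\paragraph{Step 1. Learning a subspace.}
We use sequential tomography, as in \citet{cramer} and \citet{bakshi}. Let $\sigma_I$ be the reduced state on $I$, and $\sigma_j$ the reduced state on the first $j$ qubits of $I$. Start with $\Pi_0=1$. At step $j$, estimate the compression of $\sigma_j$ to the range of $\Pi_{j-1}\otimes\mathrm{Id}$, within $\tau$ in operator norm. Let $\Pi_j$ project onto the eigenvectors with estimated eigenvalue at least $2\tau$. Then $\Pi_j$ has rank at most $1/\tau$, and the quadratic form of $\sigma_j$ is at most $3\tau$ on unit vectors of the discarded subspace.

Each range is described by a chain of isometries between spaces of dimension at most $2/\tau$. Inverting this chain reduces the estimation to tomography in dimension $O(1/\tau)$, which takes polynomial time.

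After the last qubit, truncate once more with $\zeta^2$ in place of $\tau$. This gives a projector $\Pi$ of rank at most $\zeta^{-2}$. For a product unit vector $\pi$, the parts discarded at the different steps are orthogonal. The part discarded at step $j$ has the form $a_j\otimes\pi_{>j}$, and
\[
|\sigma_I^{1/2}(a_j\otimes\pi_{>j})|^2\le\langle a_j,\sigma_ja_j\rangle\le3\tau|a_j|^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:discard}
|\sigma_I^{1/2}(1-\Pi)\pi|\le\sqrt{3\tau n}+\sqrt3\,\zeta\le4\zeta .
\end{equation}

\paragraph{Step 2. The list.}
Take a $\zeta$-net of the Hilbert--Schmidt unit ball of Hermitian operators on the range of $\Pi$. It has $2^{\poly(1/\zeta)}$ elements. They are matrix product operators of polynomial bond dimension, and hence explicit.

Let $x$ be a maximizer, and let $I$ be a block of the partition that Lemma~\ref{lem:hash} provides for $x$. Choose $v$ in the net within $\zeta$ of $\Pi v_I\Pi$. Since $0\preceq v_I\preceq\sigma_I$, the bound \eqref{eq:discard} also holds with $v_I$ in place of $\sigma_I$. It follows that $\|v-v_I\|_\infty\le9\zeta\le\eta$.

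The operator $u=v_{\{j\}}\otimes\Phi(x_{I\setminus j})$ is within $\theta'$ of $v_I$. It equals $\sum_{a=1}^2p_a\pi_a\pi_a^*$, with product unit vectors $\pi_a$ and $0\le p_a\le1$. For $r_a=(1-\Pi)\pi_a$, we have
\[
p_a|r_a|^4\le\langle r_a,ur_a\rangle\le16\zeta^2+\theta'\le2\theta' .
\]
Hence $\|u-\Pi u\Pi\|\le2\sum_ap_a|r_a|\le4(2\theta')^{1/4}$, and
\[
\|v-u\|\le\zeta+\theta'+4(2\theta')^{1/4}\le\theta .
\]
This proves \eqref{eq:good}. Lemma~\ref{lem:block}, the concatenation in Theorem~\ref{thm:cover}, and Theorem~\ref{thm:local} complete the proof. \qed

\section{Proof of Theorem~\ref{thm:eth}}\label{app:eth}

Under the exponential time hypothesis, no algorithm decides in time $F(N)n^{o(N)}$ whether a graph on $n$ vertices has a clique of size $N$ \citep{chen}. We may assume that $N\le n$ and that $N$ exceeds a large constant. Put $d=2N$ and write $k_0(t)=k_0(0,t)$. This function is strictly positive for all three kernels. In particular, the Sobolev kernel is the periodization of a convolution power of a two-sided exponential.

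\paragraph{Step 1. A large optimal set.}
Let $a=-\log k_0\ge0$ and $\tau(x)=\sum_ja(x_j)$. The function $ak_0$ belongs to $\Hs$:
\begin{itemize}
\item for the Gaussian kernel, it is $t^2e^{-t^2/2}/2$;
\item for $\rho_l\propto r^{|l|}$, its Fourier coefficients are $O((1+|l|)r^{|l|})$;
\item for the Sobolev kernel, $\Hs=H^{m+1}(\R/\Z)$, and both $k_0$ and $ak_0$ lie in $H^{m+2}$.
\end{itemize}
It vanishes at $0$, so it is orthogonal to $k_0=\phi(0)$. The terms of
\[
\tau e^{-\tau}=\sum_j(ak_0)(x_j)\prod_{i\ne j}k_0(x_i)
\]
are therefore orthogonal, and $\|\tau e^{-\tau}\|=O(\sqrt N)$. The maximum is $1/e$, attained on the whole set $\{\tau=1\}$.

\paragraph{Step 2. Encoding the graph.}
Represent vertex $u\in[n]$ by $t_u=u/n^2$. Below, $(u,v)$ runs over ordered pairs of adjacent vertices. For the two analytic kernels, let $\ell(t)=t^2$ on $\R$ and $\ell(t)=\sin^2(\pi t)$ on $\R/\Z$, and put
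\[
P(s,t)=\prod_{(u,v)}\big(\ell(s-t_u)+\ell(t-t_v)\big).
\]
For the Sobolev kernel, take a smooth bump $B$ supported in $(-1/2,1/2)$ with $0\le B\le B(0)=1$, and put
\[
P(s,t)=1-\sum_{(u,v)}B(n^2(s-t_u))\,B(n^2(t-t_v)).
\]
In both cases $R(x)=\sum_{i<j\le N}P(x_i,x_j)$ is non-negative. Define
\[
g=e^{-\tau}(\tau-\gamma R).
\]

For the Gaussian kernel, $\|t^pk_0\|=\sqrt{p!}$. For $\rho_l\propto r^{|l|}$, we have $\|e^{2\pi ipt}k_0\|\le C^{1+|p|}$. So $\|e^{-\tau}R\|\le2^{O(n^2\log n)}$ in the analytic cases, where we take $\gamma=2^{-n^3}$. In the Sobolev case, $\|e^{-\tau}R\|\le n^{O(m)}$ and we take $\gamma=n^{-Cm}$. Then $\|g\|=O(\sqrt N)$ and $\sup g\ge1/4$ for every graph. After normalization, the promise holds with $\kappa=O(\sqrt N)$.

Suppose that there is a clique, and place it in the first $N$ coordinates. Then $R=0$, and these coordinates contribute $O(1/n)$ to $\tau$. By continuity, the other $N$ coordinates can bring $\tau$ to $1$. Thus $\sup g=1/e$.

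Suppose that there is no clique. For any $x$, round the first $N$ coordinates to the nearest $t_u$. Some pair is not an edge. For that pair, every edge differs from $(x_i,x_j)$ by at least $1/(2n^2)$ in one coordinate. So $R\ge R_0$ everywhere, with $R_0=2^{-n^3}$ in the analytic cases and $R_0=1$ in the Sobolev case. It follows that $\sup g\le e^{-1-\gamma R_0}$.

The two cases are therefore distinguished with $\log(1/\eps)=O(n^3)$ for the analytic kernels, and with $1/\eps=n^{O(m)}$ for the Sobolev kernel.

\paragraph{Step 3. Passing to a kernel expansion.}
The function $g$ is a sum of $\poly(n)$ products, each with at most two factors different from $k_0$. It suffices to approximate these factors in norm by $\poly(n)$ translates of $k_0$. On $\R$, they are combinations of derivatives of $k_0$, and we use finite differences. On $\R/\Z$, we truncate their Fourier series and use
\[
\frac1K\sum_{p=0}^{K-1}e^{2\pi ilp/K}\,k_0(t-p/K)=\sum_{l'\equiv l\ (\mathrm{mod}\ K)}\rho_{l'}e^{2\pi il't}.
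\]
The terms with $l'\ne l$ have squared norm equal to the sum of their weights $\rho_{l'}$. With $\poly(n)$ terms and coefficients of $\poly(n)$ bits, this gives any prescribed error $2^{-\poly(n)}$ in the analytic cases. In the Sobolev case it gives any prescribed error $1/\poly(n)$, because the factors have $H^{m+2}$ norm $\poly(n)$. Hence $L=\poly(n)$, and either algorithm in the statement would decide the clique problem in time $F(O(\sqrt N))\,n^{o(N)}$. \qed

\section{Proof of Theorem~\ref{thm:radial}}\label{app:radial}

Unless $\mathrm P=\mathrm{NP}$, the spectral norm $\|T\|_{\mathrm{op}}$ of a real $n\times n\times n$ tensor has no fully polynomial approximation scheme \citep{hillar}. Scale $T$ so that its largest entry has modulus $1$. Then $\|T\|_{\mathrm{op}}\ge1$, so it is enough to approximate this norm within an additive error $\xi$ in time polynomial in $1/\xi$ and the size of $T$.

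\paragraph{Step 1. A second radial function.}
Let $\tilde k(x)=\varphi(1+|x|^2)$. For the standard basis $(e_i)$ of $\R^d$,
\[
|x-e_i|^2=(1+|x|^2)(1-\omega_i),\qquad \omega_i=\frac{2x_i}{1+|x|^2},\qquad \sum_i\omega_i^2\le1 .
\]
All but $d^{2/3}$ indices have $|\omega_i|\le d^{-1/3}$. Since $0\le\varphi\le1$ and $|t\varphi'(t)|\le1$, we get
\begin{equation}\label{eq:average}
\Big\|\tilde k-\frac1d\sum_ik(\cdot,e_i)\Big\|_\infty\le Cd^{-1/3}.
\end{equation}

The difference $\varphi(1+t)-\varphi(1)\varphi(t)$ is the covariance of $e^{-s}$ and $e^{-st}$ under $\nu$. It is positive for $t>0$, because $\nu$ is not a point mass, and it vanishes at $0$ and at infinity. So for a rational $a\in(0,1)$ close to $\varphi(1)$, the function $\psi_0(t)=\varphi(1+t)-a\varphi(t)$ attains a positive maximum at some $t_0>0$.

\paragraph{Step 2. Encoding the tensor.}
Let $T(x)$ be the trilinear form of $T$ applied to three disjoint blocks of $n$ coordinates of $x$. Its maximum on the unit sphere is $3^{-3/2}\|T\|_{\mathrm{op}}$. Consider
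\[
g_T(x)=\tilde k(x)-a\,k(x,0)+\gamma\,T(\nabla)\tilde k(x)=\psi_0(|x|^2)+8\gamma\,\varphi'''(1+|x|^2)\,T(x).
\]
We have $\sup g_T=\Psi(\gamma\|T\|_{\mathrm{op}})$, where
\[
\Psi(p)=\sup_{t\ge0}\big(\psi_0(t)+p\,\psi_1(t)\big),\qquad \psi_1(t)=8(t/3)^{3/2}|\varphi'''(1+t)| .
\]
The function $\Psi$ is finite and convex on $[0,\infty)$, and its slope is at least $\psi_1(t_0)>0$. Hence estimates of $\sup g_T$ within $c\gamma\xi$ determine $\|T\|_{\mathrm{op}}$ within $\xi$, by bisection against rank-one tensors of known norm.

\paragraph{Step 3. Passing to a kernel expansion.}
Since $|\varphi^{(p)}(t)|\le p!/t^p$, the fourth derivatives of $\tilde k$ are bounded independently of $d$. Replace $T(\nabla)\tilde k$ by finite differences with step $h=c\xi/n^3$. This changes it by $O(n^3h)$ uniformly, and uses translates of $\tilde k$ with total absolute weight at most $8n^3/h^3$.

Set $\gamma=h^3/(8n^3)$ and $d=\lceil C/(\gamma\xi)\rceil^3$. Replace every translate of $\tilde k$ using \eqref{eq:average}. The result is a kernel expansion $g$ of polynomial size, uniformly within a small multiple of $\gamma\xi$ of $g_T$. It satisfies $\|g\|\le\|\beta\|_1\le3$ and $\sup g\ge\psi_0(t_0)/2$.

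Thus $f=-g/3$ meets the promise with $\kappa_0=6/\psi_0(t_0)$, and an accuracy $\eps$ of order $\gamma\xi$ suffices. An algorithm with running time $\poly(L,1/\eps)$ would give a fully polynomial approximation scheme for the spectral norm. \qed

\end{document}
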